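\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\hh}{\widehat{h}}
\newcommand{\tih}{\widetilde{h}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{A Short Proof and a Correction of the Error Bounds\\ for Supervised Contamination Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In supervised contamination detection, labeled samples from a reference distribution and from a contaminant are used to decide whether a third sample contains any of the contaminant. Gaucher, Blanchard and Chazal proposed a test based on thresholded histograms. Their main theorem bounds its type I error and gives a detection rate that can be computed from the training data.

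We give a short proof of a corrected form of this theorem, under their assumption on the histogram thresholds. The type I bound is obtained for the original critical value, provided that the test does not reject when the estimated signal is zero. The power statement is false as printed in the arXiv version. We prove it under two side conditions, and we show by counterexamples that neither can be dropped. When the three sample sizes are within a constant factor of each other, both conditions are redundant and the original rate is recovered. The proof combines Bernstein's inequality with one binomial deviation bound that applies to thresholded and unthresholded bins alike.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Deciding whether a blood sample contains a rare type of cell is a testing problem in a two-component mixture. In flow cytometry, annotated cells from both components are available beforehand. The Estimated Density Ratio Test of Gaucher, Blanchard and Chazal \cite{GBC} uses them to estimate the ratio of the two densities on a partition, and averages this ratio over the new sample. Its guarantee, \cite[Theorem 1]{GBC}, is non-asymptotic and involves only observed quantities.

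The proof of this guarantee runs through six lemmas. Much of its length is due to thresholding, which creates four classes of bins whose estimation errors are followed separately. Our aim is to remove this bookkeeping. The shorter argument also reveals two places where the statement must be amended.

\subsection{Related works}

The only earlier proof we know of is that of \cite[Appendix A.1]{GBC}. All our comments concern the arXiv version of April 2024; we have not consulted the later journal version. We use none of the lemmas of \cite{GBC}, but we keep its general plan, which is to condition on the training data and apply Bernstein's inequality. The Cauchy--Schwarz step for the null mean, and the comparison of the variance and of the largest weight with the estimated signal, also come from that paper.

To control the bin frequencies we use Okamoto's inequality for the square root of a binomial variable \cite{Oka}, whose short derivation we include. The same testing problem was studied with kernel methods by Gerber, Jiang, Polyanskiy and Sun \cite{GJPS}, under the name of mixed likelihood-free hypothesis testing. Their statistic is centered at its value on the reference sample. We use this centering as a device of proof.

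\subsection{Preliminary considerations}

\paragraph{The testing problem} Let $f^0$ and $f^1$ be unknown densities on $[0,1]^d$. We observe three independent i.i.d.\ samples: $\X^0$ of size $n^0$ from $f^0$, $\X^1$ of size $n^1$ from $f^1$, and $\X$ of size $n$ from $(1-\theta)f^0+\theta f^1$. The hypotheses are $H_0:\theta=0$ and $H_1:\theta\in(0,1]$.

\paragraph{Idea of the proof} If the densities are known and $f^1/f^0$ is bounded, the score $f^1/f^0-1$ has mean $\theta\sigma^2$ under the mixture, where $\sigma^2$ is its variance under $f^0$. We need an approximate version of this identity for the estimated score. To get it, we compare the true bin probabilities with the \emph{raw} frequencies, and use the thresholded frequencies only as the scale of the error. The resulting bound has the same form in every bin. The effect of thresholding is then a deterministic matter.

\subsection{Outline and contribution}

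Section \ref{sec:test} recalls the test and states Theorem \ref{thm:main}, which is \cite[Theorem 1]{GBC} with two side conditions in the power statement. We do not prove the printed power statement in full generality, because it is false (Proposition \ref{prop:counter}). Corollary \ref{cor:original} gives cases in which it holds unchanged.

The proofs are in the Appendix. One square-root bound replaces the inversion of Bernstein's inequality and the class-by-class estimates of \cite[Lemmas 8 and 9]{GBC}. One inequality valid in every bin replaces \cite[Lemma 10]{GBC}. Finally, we compare each error term directly with $\theta\hs^2$, so the quadratic inequality in $\sqrt\theta$ of \cite[Lemma 7]{GBC} does not arise.

\section{Non-asymptotic guarantees for the test}\label{sec:test}

\subsection{Estimation of the densities}

Fix $\alpha\in(0,1)$ and a partition $(B_k)_{k\le K}$ of $[0,1]^d$. Let $N^0_k$, $N^1_k$ and $N_k$ count the points of $\X^0$, $\X^1$ and $\X$ in $B_k$. For $a\in\{0,1\}$, write $h^a_k=\int_{B_k}f^a$ for the probability of the bin and $\tih^a_k=N^a_k/n^a$ for its raw frequency. Set
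\[
u=\log\frac{4K}{\alpha},\qquad t=\log\frac{2}{\alpha},\qquad
\epsilon^0=\frac{3u}{n^0}\vee\frac tn,\qquad \epsilon^1=\sqrt{\frac{3u}{n^1}}.
\]
Thresholding takes place on the three disjoint sets
\begin{gather*}
\Omega^0=\{k:\tih^1_k>\epsilon^1,\ \tih^0_k\le\epsilon^0\},\qquad
\Omega^{1}=\{k:\tih^1_k\le\epsilon^1,\ \tih^0_k>\epsilon^1\},\\
\Omega^{01}=\{k:\tih^1_k\le\epsilon^1,\ \tih^0_k\le\epsilon^1\}.
\end{gather*}
Let $K^0=|\Omega^0|$ and $K^1=|\Omega^1|+|\Omega^{01}|$. The estimators of \cite{GBC} are
\[
\hh^0_k=\begin{cases}3\epsilon^0&\text{if }k\in\Omega^0,\\ 3\epsilon^1&\text{if }k\in\Omega^{01},\\ \tih^0_k&\text{otherwise,}\end{cases}
\qquad\qquad
\hh^1_k=\begin{cases}3\epsilon^1&\text{if }k\in\Omega^1\cup\Omega^{01},\\ \tih^1_k&\text{otherwise.}\end{cases}
\]

\subsection{Level and power of the Estimated Density Ratio Test}

\begin{definition}[\cite{GBC}]
Let $\hr_k=\hh^1_k/\hh^0_k$, $w_k=\hr_k-1$, $M=\max_k|w_k|$, and
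\[
\hS(\X)=\frac1n\sum_k w_kN_k,\qquad \hs=\Big(\sum_k w_k^2\,\hh^0_k\Big)^{1/2}.
\]
The test rejects $H_0$ when $\hs>0$ and
\[
\hS(\X)\ \ge\ \tau:=\hs\left(\sqrt{\frac{10uK}{n^0}}+\sqrt{\frac{6t}{n}}\right)+\frac{Mt}{3n}+3\epsilon^1K^1 .
\]
\end{definition}

We have added the requirement $\hs>0$ to settle a degenerate tie. If $\hs=0$ and $K^1=0$, then $\hS(\X)=\tau=0$ whatever the test sample, and rejection must be excluded. For instance, this tie always occurs when $K=1$ and $\epsilon^1<1$.

The detection rate in \cite[Theorem 1]{GBC} is
\[
\rho=\sqrt{\frac{t}{n\hs^2}}\left(1+K^0\sqrt{\frac{t}{n\hs^2}}\right)+\frac{K^1\sqrt u}{\hs^2\sqrt{n^1}}+\sqrt{\frac{u}{n^0\hs^2}}\left(\sqrt K+K^0\sqrt{\frac{u}{n^0\hs^2}}\right),
\]
with $\rho=\infty$ if $\hs=0$. That theorem assumes $3\epsilon^0\le\epsilon^1\le1$ and $n^1\le n^0$. It asserts that the level is below $\alpha$, and that the power exceeds $1-\alpha$ once $\theta$ is at least an absolute constant times $\rho$. Since $\rho$ is random, our statement spells out the role of the training samples.

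\begin{theorem}\label{thm:main}
Suppose that $3\epsilon^0\le\epsilon^1\le1$, and let $C'=5000$ and $C=11C'$.
\begin{enumerate}
\item[(i)] The type I error of the test is smaller than $\alpha$.
\item[(ii)] There is an event, determined by the training samples and of probability at least $1-2\alpha/3$, on which the following holds. For every $\theta\in(0,1]$ such that $\theta\ge C\rho$ and
\begin{align}
\theta&\ge C\sqrt{\frac{tK^0}{n\hs^2}},\tag{A}\label{A}\\
\hs^2&\ge C'\,\frac{uK}{n^1},\tag{B}\label{B}
\end{align}
the test rejects $H_0$ with probability at least $1-\alpha/4$ given the training samples.
\end{enumerate}
In particular, under any alternative $\theta$, the probability that the conditions in (ii) hold and the test fails to reject is smaller than $\alpha$.
\end{theorem}

The assumption $n^1\le n^0$ is not needed. Like $\rho$, conditions \eqref{A} and \eqref{B} can be evaluated before the test sample is seen.

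\subsection{Detection rate}

\paragraph{Recovering the original statement} The side conditions often follow from the main one.

\begin{corollary}\label{cor:original}
Suppose that $3\epsilon^0\le\epsilon^1\le1$, and that $C\sqrt\lambda\,\rho\le\theta\le1$ for some $\lambda\ge1$. Then \eqref{A} holds if $K^0\le\lambda$ or $n^0\le\lambda n$, and \eqref{B} holds if $K^1\ge1$ or $n^0\le\lambda n^1$. Hence, when $n^0\le\lambda(n\wedge n^1)$, the conclusion of Theorem \ref{thm:main}(ii) holds under the sole condition $\theta\ge C\sqrt\lambda\,\rho$.
\end{corollary}

For example, the proportions $n^0:n^1:n=7:3:1$ in the simulations of \cite[Appendix B.2]{GBC} correspond to $\lambda=7$.

\paragraph{Necessity of the side conditions} When the reference sample is much larger than one of the others, the printed rate can fail, whatever constant is put in front of it.

\begin{proposition}\label{prop:counter}
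Let $\alpha\in(0,1/2)$ and $L>0$. For each of the two items below, there exist a partition, densities $f^0\ne f^1$, and a sequence of values of $(n,n^0,n^1,\theta)$ with $3\epsilon^0\le\epsilon^1\le1$, $n^1\le n^0$ and $\theta\in(0,1]$, along which $\limsup\PP(\text{the test rejects})<1/2$ although, with probability tending to one,
\begin{enumerate}
\item[(a)] $\theta\ge L\rho$ and \eqref{B} holds;
\item[(b)] $\theta\ge L\rho$ and \eqref{A} holds.
\end{enumerate}
\end{proposition}

In example (a), the bins of $\Omega^0$ carry half the mass of $f^1$ and none of $f^0$. This moves the null mean of the statistic to about $-1/2$, a deficit that the contamination must first make up. The undetected $\theta$ is asymptotic to $\sqrt{tK^0/(12n\hs^2)}$, so the order of \eqref{A} cannot be improved in general. The shift is missed in the proof of \cite[Lemma 6]{GBC}, where $(\hr_k-1)\hh^0_k$ is expanded as $\hh^0_k-\hh^1_k$ instead of $\hh^1_k-\hh^0_k$.

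In example (b), the estimated signal is only sampling noise from $\X^1$. There $n^1\hs^2$ is asymptotically $\chi^2_{K-1}$, which matches the scale in \eqref{B} up to the logarithmic factor $u$. A lower bound on $\hs^2$ is also needed in the proof of \cite[Lemma 7]{GBC}, which divides by the possibly negative quantity $(1-(u/n^1)^{1/4})\hs^2-(u/n^1)^{1/4}$.

\section{Conclusions}

Measuring the error of the raw frequencies on the scale of the thresholded ones gives a short analysis of the Estimated Density Ratio Test. Its critical value is valid as originally chosen, apart from a degenerate tie. Its detection rate is valid for comparable sample sizes. For unbalanced sizes, one must also account for the shift caused by $\Omega^0$ and for the noise in the contamination sample, which is what \eqref{A} and \eqref{B} do.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

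Throughout, $3\epsilon^0\le\epsilon^1\le1$. We write $\langle w,g\rangle=\sum_kw_kg_k$, and we let $b=\langle w,\tih^0\rangle$ be the value of the statistic on the reference sample.

\subsubsection{Preliminary results on the estimated probabilities}

We use Bernstein's inequality in its form with uncentered moments.

\begin{theorem}[Bernstein's inequality; see {\cite[Theorem 2.10]{BLM}}]\label{thm:bern}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with $|Y_1|\le M$ and $\mathbb E Y_1^2\le v$. For every $x>0$,
\[
\PP\left(\frac1n\sum_iY_i-\mathbb EY_1>\sqrt{\frac{2vx}{n}}+\frac{Mx}{3n}\right)\le e^{-x}.
\]
\end{theorem}

Given the training samples, this applies to $\hS(\X)$ and to $-\hS(\X)$. Indeed, $\hS(\X)$ is then an average of $n$ i.i.d.\ variables, each equal to $w_k$ when the corresponding test point lies in $B_k$.

The first lemma is deterministic and contains all we need about thresholding. The second contains all we need about the randomness of the training samples.

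\begin{lemma}\label{lem:det}
For all $k\le K$ and $a\in\{0,1\}$:
\begin{enumerate}
\item[(a)] $\hh^a_k\ge\tih^a_k$ and $\hh^a_k\ge\epsilon^a\ge3u/n^a$. Moreover, $\sum_k(\hh^1_k-\tih^1_k)\le3\epsilon^1K^1$.
\item[(b)] If $\hh^0_k\ne\tih^0_k$ then $w_k\ge0$, and if $\hh^1_k\ne\tih^1_k$ then $w_k\le2$.
\item[(c)] $-\epsilon^1K^1-3\epsilon^0K^0-\hs\sqrt{3\epsilon^0K^0}\ \le\ b\ \le\ 3\epsilon^1K^1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:conc}
For $a\in\{0,1\}$, there is an event $\cE^a$, determined by $\X^a$ and of probability at least $1-\alpha/3$, on which every bin satisfies
\[
h^a_k\le3\hh^a_k,\qquad |h^a_k-\tih^a_k|\le\sqrt{\frac{7u\hh^a_k}{n^a}},\qquad\text{and}\qquad h^a_k\ge\frac{\hh^a_k}{6}\ \text{ if }\hh^a_k=\tih^a_k .
\]
\end{lemma}

They are proved in Sections \ref{app:det} and \ref{app:conc}.

\subsubsection{Type I error}

Condition on training samples for which $\cE^0$ holds and $\hs>0$. Lemma \ref{lem:conc} and the Cauchy--Schwarz inequality give
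\begin{equation}\label{eq:null}
|\langle w,h^0\rangle-b|\le\sqrt{\frac{7u}{n^0}}\sum_k|w_k|\sqrt{\hh^0_k}\le\hs\sqrt{\frac{7uK}{n^0}}.
\end{equation}
Moreover, $\sum_kw_k^2h^0_k\le3\hs^2$ and $b\le3\epsilon^1K^1$. By Theorem \ref{thm:bern}, under $H_0$ and with conditional probability at least $1-e^{-t}=1-\alpha/2$,
\[
\hS(\X)\le3\epsilon^1K^1+\hs\sqrt{\frac{7uK}{n^0}}+\hs\sqrt{\frac{6t}{n}}+\frac{Mt}{3n}<\tau .
\]
The type I error is thus at most $\alpha/3+\alpha/2<\alpha$.

\subsubsection{Power}

Condition on training samples for which $\cE^0\cap\cE^1$ holds, and let $\theta$ satisfy the conditions in (ii). Put
\[
s=\theta\hs^2>0,\qquad R=\hs\sqrt{\frac tn}+\hs\sqrt{\frac{uK}{n^0}}+\epsilon^1K^1+|b| .
\]
Using Lemma \ref{lem:det}(c) with $3\epsilon^0\le3t/n+9u/n^0$ and $K^0\le K$, and then $\theta\ge C\rho$ and \eqref{A}, we get
\begin{equation}\label{eq:R}
R\le9\rho\hs^2+2\hs\sqrt{\frac{tK^0}{n}}\le\frac{11s}{C}=\frac{s}{C'} .
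\end{equation}
Since $\hh^0_k\ge\epsilon^0\ge t/n$, we have $M^2t/n\le\hs^2$. Hence $Mt/n\le\hs\sqrt{t/n}\le R$, and $\tau\le4R$.

\paragraph{Bound on the mean} We claim that in every bin,
\begin{equation}\label{eq:bin}
w_k(h^1_k-\hh^0_k)\ \ge\ \frac{w_k^2\hh^0_k}{12}-\frac{42u}{n^1}-2(\hh^1_k-\tih^1_k).
\end{equation}
If $\hr_k\ge12$, then $\hh^1_k=\tih^1_k$ by Lemma \ref{lem:det}(b). So $h^1_k-\hh^0_k\ge\hh^1_k/6-\hh^1_k/12\ge w_k\hh^0_k/12$, and we multiply by $w_k>0$. If $\hr_k<12$, write
\[
w_k(h^1_k-\hh^0_k)=w_k^2\hh^0_k+w_k(h^1_k-\tih^1_k)-w_k(\hh^1_k-\tih^1_k).
\]
By Lemma \ref{lem:conc}, the middle term is at most $|w_k|(84u\hh^0_k/n^1)^{1/2}\le w_k^2\hh^0_k/2+42u/n^1$ in absolute value. By Lemma \ref{lem:det}, $w_k(\hh^1_k-\tih^1_k)\le2(\hh^1_k-\tih^1_k)$. This proves \eqref{eq:bin}.

Lemma \ref{lem:det}(a,b) also gives $\langle w,\hh^0\rangle\ge b$. Summing \eqref{eq:bin} over $k$ therefore yields
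\[
\langle w,h^1\rangle\ge b+\frac{\hs^2}{12}-\frac{42uK}{n^1}-6\epsilon^1K^1 .
\]
Together with \eqref{eq:null} and \eqref{B}, this bounds the conditional mean of $\hS(\X)$:
\[
(1-\theta)\langle w,h^0\rangle+\theta\langle w,h^1\rangle\ \ge\ \frac{s}{12}-\frac{42s}{C'}-6R .
\]

\paragraph{Bound on the second moment} By Lemma \ref{lem:conc},
\[
\sum_kw_k^2\big((1-\theta)h^0_k+\theta h^1_k\big)\le3\sum_kw_k^2\hh^0_k(1+\theta w_k)\le3(\hs^2+sM)=:v,
\]
and $vt/n\le3(R^2+sR)\le6s^2/C'$.

\paragraph{Conclusion} Apply Theorem \ref{thm:bern} to $-\hS(\X)$ with $x=2t$. With conditional probability at least $1-e^{-2t}\ge1-\alpha/4$,
\[
\hS(\X)-\tau\ \ge\ \Big(\frac{s}{12}-\frac{42s}{C'}-6R\Big)-\Big(s\sqrt{\frac{24}{C'}}+R\Big)-4R\ \ge\ s\left(\frac1{12}-\frac{53}{C'}-\sqrt{\frac{24}{C'}}\right),
\]
where the last step uses \eqref{eq:R}. For $C'=5000$ the bracket exceeds $0.083-0.011-0.070>0$, so the test rejects. Finally, $\PP(\cE^0\cap\cE^1)\ge1-2\alpha/3$, and $2\alpha/3+\alpha/4<\alpha$. \qed

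\subsubsection{Proof of Lemma \ref{lem:det}}\label{app:det}

Part (a) is read off the definitions, using $\epsilon^1\ge\epsilon^0$ and $\epsilon^1\ge(\epsilon^1)^2=3u/n^1$. For (b), note that $\hr_k>\epsilon^1/(3\epsilon^0)\ge1$ on $\Omega^0$, that $\hr_k=1$ on $\Omega^{01}$, and that $\hr_k<3$ on $\Omega^1$.

For (c), part (a) gives $b=\sum_k\hr_k\tih^0_k-1\le\sum_k\hh^1_k-1\le3\epsilon^1K^1$. For the lower bound, keep in the first sum only the unthresholded bins, where $\hr_k\tih^0_k=\tih^1_k$. This gives
\[
-b\le\sum_{k\in\Omega^1\cup\Omega^{01}\cup\Omega^0}\tih^1_k\le\epsilon^1K^1+\sum_{k\in\Omega^0}(1+w_k)\hh^0_k .
\]
We conclude by the Cauchy--Schwarz inequality, since $\sum_{k\in\Omega^0}\hh^0_k=3\epsilon^0K^0$. \qed

\subsubsection{Proof of Lemma \ref{lem:conc}}\label{app:conc}

Okamoto's inequality \cite{Oka} states that for $N\sim\mathrm{Bin}(m,p)$ and $\delta>0$,
\[
\PP\big(\sqrt{N/m}\ge\sqrt p+\delta\big)\le e^{-2m\delta^2},\qquad
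\PP\big(\sqrt{N/m}\le\sqrt p-\delta\big)\le e^{-m\delta^2}.
\]
To derive it, let $y=1\pm\delta/\sqrt p$; the cases $p=0$ and $y<0$ are trivial. The multiplicative Chernoff bound for either tail is $e^{-mp\phi(y)}$, where $\phi(y)=2y^2\log y-y^2+1$. From $y\log y\ge y-1$ we get $\phi(y)\ge(y-1)^2$ for all $y\ge0$. We also get $\phi'(y)\ge4(y-1)$, and hence $\phi(y)\ge2(y-1)^2$ for $y\ge1$.

Now take $\delta=\sqrt{u/n^a}$, and let $\cE^a$ be the event that $|(h^a_k)^{1/2}-(\tih^a_k)^{1/2}|\le\delta$ for all $k$. Its complement has probability at most $K(e^{-u}+e^{-2u})\le5\alpha/16<\alpha/3$. Dropping the indices, Lemma \ref{lem:det}(a) gives $\tih\le\hh$ and $\delta^2\le\hh/3$. So on $\cE^a$,
\[
h\le(1+3^{-1/2})^2\,\hh\le3\hh,\qquad
|h-\tih|\le\delta\big(2\tih^{1/2}+\delta\big)\le(2+3^{-1/2})\,\delta\,\hh^{1/2}\le\delta\,(7\hh)^{1/2}.
\]
If $\hh=\tih$, we also have $h\ge(1-3^{-1/2})^2\,\hh\ge\hh/6$. \qed

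\subsection{Proof of the results on the detection rate}

\subsubsection{Proof of Corollary \ref{cor:original}}

By the definition of $\rho$,
\[
\hs^2\ge\theta^2\hs^2\ge C^2\lambda\Big(\frac tn\vee\frac{uK}{n^0}\Big).
\]
Since $tK^0\le uK$, this gives \eqref{A} if $K^0\le\lambda$ or $n^0\le\lambda n$. It gives \eqref{B} if $n^0\le\lambda n^1$.

Suppose now that $K^1\ge1$. At most $1/\epsilon^1$ bins have $\tih^1_k>\epsilon^1$, so $K\le K^1+1/\epsilon^1\le2K^1/\epsilon^1$. Hence $uK/n^1\le2K^1\sqrt{u/n^1}\le2\rho\hs^2\le2\hs^2/C$, which implies \eqref{B}. \qed

\subsubsection{Proof of Proposition \ref{prop:counter}}

In both examples the bins have equal volume, and $K$, $u$ and $t$ stay fixed along the sequence. The conditions $3\epsilon^0\le\epsilon^1\le1$, $n^1\le n^0$ and $\theta\le1$ hold after discarding finitely many terms. Limits and equivalents of random quantities are in probability unless stated otherwise.

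\paragraph{Example (a)} Fix an integer $m>12L^2$, let $K=m+1$, and choose densities with
\[
h^0=(1,0,\dots,0),\qquad h^1=\Big(\frac12,\frac1{2m},\dots,\frac1{2m}\Big).
\]
Take $n^1=n$, $n^0=n^2$ and $\theta=mt/n$, and let $n\to\infty$. For large $n$ we have $\epsilon^0=t/n$. With probability tending to one, $K^1=0$ and $\Omega^0=\{2,\dots,K\}$. Consequently
\[
w_1\to-\frac12,\qquad w_k\sim\frac{n}{6mt}\quad(k\ge2),\qquad \hs^2\sim\frac{n}{12mt}.
\]
The leading term of $\rho$ is $\sqrt{t/(n\hs^2)}\sim t\sqrt{12m}/n$, and the others are $O_\PP(n^{-3/2})$. Thus $\theta/\rho\to\sqrt{m/12}>L$. Condition \eqref{B} holds with probability tending to one, since $\hs^2\to\infty$.

Let $Z$ be the number of test points outside $B_1$. Then $\mathbb EZ=n\theta/2=mt/2$, and
\[
\hS(\X)=w_1+\frac1n\sum_{k\ge2}(w_k-w_1)N_k=-\frac12+\frac{Z}{6mt}+o_\PP(1).
\]
Since $\tau\ge0$, the rejection probability is at most $\PP(Z\ge2mt)+o(1)$. By Markov's inequality, this is at most $1/4+o(1)$.

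\paragraph{Example (b)} Let $K\ge2$, and choose $f^0\ne f^1$ with $h^0_k=h^1_k=1/K$ for all $k$. Take $\theta=1$, $n^1=m$ and $n=n^0=m^2$, and let $m\to\infty$. With probability tending to one, $K^0=K^1=0$, so that
\[
m\hs^2=m\sum_k\frac{(\tih^1_k-\tih^0_k)^2}{\tih^0_k}.
\]
Since $\sqrt m\,(\tih^0_k-1/K)\to0$, Pearson's theorem shows that $m\hs^2$ converges in distribution to $\chi^2_{K-1}$. This law has no atom at zero, so $\hs^{-2}=O_\PP(m)$ and $\rho=O_\PP(m^{-1/2})$. Hence $\theta\ge L\rho$ and \eqref{A} both hold with probability tending to one.

The test depends on the data only through the bin counts, and these have the same law under this alternative as under $H_0$. By Theorem \ref{thm:main}(i), it rejects with probability smaller than $\alpha<1/2$. \qed

\end{document}
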